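\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\supp}{\mathcal{S}}

\title{\bf Minimax Rates in High-dimensional Measurement Error Models with Lipschitz Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariates in large biomedical studies are often recorded with errors of unknown distribution. For sparse estimation under a convex Lipschitz loss, Ma and Kundu (2022) obtained finite sample bounds when the errors are Gaussian and their variance $\sigma^2$ is $O(1/n)$. We remove both restrictions and determine the minimax rate. For a bounded coefficient vector with $k$ nonzero entries out of $p$, the $L_2$ rate is $\sqrt{k\log(ep/k)/n}+\omega(\sigma)$, where $\omega$ is an explicit modulus of smoothness of the derivative of the loss. This modulus has order $\sigma^2$ for logistic loss, $\sigma$ for the hinge and check losses, and $\sigma^2/(\sigma+\alpha)$ when these are smoothed at scale $\alpha$. A single convex program attains the rate, and the errors need only two moments. The matching lower bound already holds for Gaussian covariates and errors. It covers every coercive convex Lipschitz function of the residual, as well as the standard classification losses. For smooth losses and $k^2\log p=O(n)$, we also find the optimal signal strength for sign consistency.
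\end{abstract}

\noindent{\it Keywords:} Lipschitz loss; measurement error models; minimax rate; modulus of smoothness; sign consistency.

\section{Introduction}

Imaging and genomic studies routinely record more features than subjects, and sparse methods are the standard way to analyze them. For Lipschitz losses, which include those of logistic regression, support vector machines and quantile regression, the theory of $L_1$ penalization is well developed when the features are observed exactly \citep{vdg,acl,dedieu}. With $n$ observations and $k$ active features out of $p$, the benchmark for the $L_2$ error is $r_n=\sqrt{k\log(ep/k)/n}$.

Measurement error complicates this picture. In the linear model, a known or estimable error covariance can be subtracted \citep{lw,dz}, and the minimax rate is then known \citep{brt}. The matrix uncertainty selector of \citet{rt} avoids this information by widening the constraint of the Dantzig selector. It was adapted to generalized linear models by \citet{sor} and \citet{nono}. \citet{huang} represent measurement error in logistic regression by a slack term in a cone condition. Recently, \citet{dpr} found how fast the error variance must vanish to preserve minimax prediction rates in non-sparse Gaussian linear regression.

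The closest work to ours is \citet{mk}, who treat twice differentiable Lipschitz losses. They assume Gaussian covariates and Gaussian errors with $\sigma^2=\|\Sigma_u\|_{op}=O(1/n)$. Their main result (Theorem 2.2.1 there) gives an $L_2$ bound whose order is at best
\begin{equation}\label{old}
\frac{1}{\tau_w}\Big\{\sqrt{\frac{k\log p}{n}}+\sigma\sqrt{k\log n}\,\|\beta^*\|_1\Big\},
\end{equation}
where $\tau_w$ is proportional to the smallest curvature of the loss over all observations and an $L_1$ ball. We know of no sharper bound for this class of losses, and of no matching lower bound.

In this article we show that the optimal replacement for \eqref{old} is
\begin{equation}\label{new}
r_n+\omega(R\sigma),\qquad R\ge\|\beta^*\|_2,
\end{equation}
where $\omega(s)$ measures how much the derivative of the loss changes under Gaussian smoothing at scale $s$. The table gives the consequences for bounded $R$.
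\begin{center}
\begin{tabular}{|l|c|c|}\hline
Loss & Order of $\omega(\sigma)$ & Rate is $r_n$ if and only if\\\hline
Logistic & $\sigma^2$ & $\sigma\lesssim\sqrt{r_n}$\\
Hinge, check & $\sigma$ & $\sigma\lesssim r_n$\\
Smooth hinge, conquer (scale $\alpha$) & $\sigma^2/(\sigma+\alpha)$ & $\sigma\lesssim r_n+\sqrt{\alpha r_n}$\\\hline
\end{tabular}
\end{center}
Our contributions are: (i) the upper bound \eqref{new}, which needs no relation between $\sigma$ and $n$, no Gaussianity and no differentiability; (ii) a matching lower bound in every $L_q$ norm, $1\le q\le2$, inside the Gaussian model; and (iii) for smooth losses, a sign consistency threshold that improves that of \citet{mk} by a factor of at least order $k$ and is optimal when $k^2\log p=O(n)$.

Several ingredients are borrowed. Bias expansions of order $\sigma^2$ are classical in smooth fixed-dimensional models \citep{stef,ch91,ch17}, as is the failure of identification under normality \citep{rei}. Clipping covariates follows \citet{szf}, and localization by convexity follows \citet{vdg}. Our comparison of smoothing kernels is a Fourier multiplier argument in the style of \citet{shapiro} and \citet{di}. What is new is that one functional of the loss determines the cost of measurement error, from above and below, with no dependence on $k$ or $p$.

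Section \ref{sec:method} gives the estimator and the results, Section \ref{sec:comp} covers computation, and Section \ref{sec:disc} discusses limitations. The proofs are in the Appendix.

\section{Proposed Methods with Lipschitz Losses}\label{sec:method}

Let $(x_i,y_i,u_i)$, $i\le n$, be independent copies of $(x,y,u)$, with $x,u\in\mathbb R^p$. We observe $y_i$ and $w_i=x_i+u_i$. The loss $f(\cdot;y)$ is non-negative, convex and, after rescaling, $1$-Lipschitz. Let $\partial f$ be a measurable subgradient, and put
\[
Q(\beta)=\E\{f(x^T\beta;y)-f(0;y)\},\qquad G(\beta)=\E\{\partial f(x^T\beta;y)x\}.
\]
Define $Q_w$ and $G_w$ in the same way with $w$ in place of $x$. The target is $\beta^*=\argmin Q$, with support $\supp$. No parametric model for $y$ is assumed. Throughout, $Z$ is standard normal with density $\varphi$, $|B|$ is the Lebesgue measure of a set $B\subset\mathbb R$, and $c,C$ are positive constants that may change from line to line.

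We call $f$ a \emph{margin loss} if $f(t;y)=\ell(yt)$ with $y=\pm1$, and a \emph{residual loss} if $f(t;y)=\ell(y-t)$. In both cases $\psi$ denotes the right derivative of $\ell$, and $\mu=d\psi$ is a positive measure of mass at most $2$.

\begin{definition}\label{def:mod}
Let $D_s(t)=\E\psi(t+sZ)-\psi(t)$ and $\|g\|_*=\sup_{|B|\le1}\int_B|g|$. The modulus of the loss is
\[
\omega(s)=\|D_s\|_*.
\]
A residual loss is regular, with constant $A\ge2$, if $\psi(-A)\le-1/A$ and $\psi(A)\ge1/A$. A margin loss is regular if $\psi\le0$, $\psi(A)-\psi(1/A)\ge1/A$, and
\begin{equation}\label{reg}
\omega(s)\le A\Big\{s^2+\int_0^A|D_s(t)+D_s(-t)|\,dt\Big\},\qquad 0<s\le1.
\end{equation}
\end{definition}

Every residual loss with $\ell(t)\to\infty$ as $|t|\to\infty$ is regular. Condition \eqref{reg} says that the roughness of $\psi$ is visible on a bounded interval and does not cancel under reflection. It is needed only for the lower bound.

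The usual examples all have the form
\begin{equation}\label{kernel}
\psi(t)=\psi(-\infty)+P(t_0+\alpha V\le t),
\end{equation}
where $V$ has a density $K$ of bounded variation. For logistic loss, $V$ is logistic, $t_0=0$ and $\alpha=1$. For the smooth hinge loss $\ell(t)=\{1-t+\sqrt{(1-t)^2+\alpha^2}\}/2$, we have $t_0=1$ and $K(v)=(1+v^2)^{-3/2}/2$. For the conquer loss \citep{he} at quantile level $\tau\in(0,1)$, we have $t_0=0$ and $\psi(-\infty)=\tau-1$, and $\alpha$ is the bandwidth. Setting $\alpha=0$ gives the hinge and check losses.

\begin{lemma}\label{lem:mod}
(i) There is an absolute constant $C_0$ such that every random variable $U$ with mean zero and finite variance satisfies
\[
\|\E\psi(\cdot+U)-\psi\|_*\le(2+C_0\,\E U^2/s^2)\,\omega(s),\qquad s>0.
\]
(ii) For a regular loss, $cs^2\le\omega(s)\le2s$ on $(0,1]$, where $c$ depends only on $A$.

\noindent(iii) Under \eqref{kernel}, $\omega(s)\asymp s^2/(s+\alpha)$ uniformly in $0<s\le1$ and $0\le\alpha\le2$. The examples above are regular, with $A$ independent of $\alpha\in[0,2]$.
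\end{lemma}

Part (i) says that Gaussian noise is the worst centered noise of a given variance, up to a constant. This is why a Gaussian lower bound will match a distribution-free upper bound.

\subsection{Curvature without Measurement Errors}

Our first two assumptions concern only the error-free problem.

\smallskip\noindent{\it (B1)} $\beta^*$ has at most $k$ nonzero entries and $\|\beta^*\|_2\le R$, where $R\ge2$.

\noindent{\it (B2)} $Q(\beta^*+h)-Q(\beta^*)\ge\kappa\|h\|_2^2$ whenever $\|h\|_2\le1/4$.

\begin{lemma}\label{lem:growth}
Let $x\sim N(0,\Sigma_x)$ with $\Sigma_x\succeq c_0I$, and let $f(\cdot;y)$ be twice differentiable. Suppose that, with probability at least $1/2$, $\partial^2f(t;y)\ge M_1$ for all $t$ with $|t-x^T\beta^*|\le1$. Then (B2) holds with $\kappa=M_1\min(c_0,1)/128$.
\end{lemma}

For the logistic and smooth hinge losses, $M_1$ depends only on the loss and on a bound for $\mathrm{Var}(x^T\beta^*)$. For a conquer loss with a positive continuous kernel, it depends only on the loss and the median of $|y-x^T\beta^*|$. Lemma \ref{lem:curv} in the Appendix gives conditions that allow kinks.

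\begin{remark}
The curvature in \eqref{old} is not free of the dimension. For logistic loss $\partial^2f(t;y)\le e^{-|t|}$, so $\tau_w\le C\exp(-2\|\beta^*\|_1\max_{i,j}|w_{ij}|)$. For a standard Gaussian design the maximum has order $\sqrt{\log(np)}$. If $\|\beta^*\|_1\ge1$, then \eqref{old} diverges once $\log p\gg\log^2n$. The constant $\kappa$ has no such dependence.
\end{remark}

\subsection{Case with Measurement Errors}

Assumption (B3) below allows heavy-tailed and heteroscedastic errors. Assumption (B4) is used only for the bound in terms of $\omega$. Write $z_\beta=yx^T\beta$ for a margin loss and $z_\beta=y-x^T\beta$ for a residual loss.

\smallskip\noindent{\it (B3)} $\E(u\mid x,y)=0$, $\E(uu^T\mid x,y)\preceq\sigma^2I$ and $\E ww^T\preceq\nu^2I$.

\noindent{\it (B4)} $u$ is independent of $(x,y)$, and $\E[(1+|v^Tx|)\ind\{z_\beta\in B\}]\le\Lambda|B|$ for all unit vectors $v$, all Borel sets $B$ and all $\|\beta-\beta^*\|_2\le1/4$.

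\smallskip For a residual loss, the inequality in (B4) holds if $y$ has a bounded conditional density given $x$. For a margin loss, it holds if $\|\beta^*\|_2\ge1/2$ and $x\sim N(0,\Sigma_x)$ with eigenvalues bounded above and below. To see this, condition on $x^T\beta$ and sum over the two values of $y$.

Fix an integer $1\le m\le p$ and let $\delta_m=\sqrt{\log(ep/m)/n}$. Let $\tilde w_i$ be $w_i$ with each entry clipped to $[-T,T]$. Our estimator is
\begin{equation}\label{est}
\hat\beta\in\argmin_\beta\Big\{\frac1n\sum_{i=1}^nf(\tilde w_i^T\beta;y_i)+\lambda\|\beta\|_1\Big\},\qquad T=\frac{\nu}{\delta_m},\quad\lambda=84\nu\delta_m.
\end{equation}
Let $\hat\beta^{[k]}$ keep the $k$ entries of $\hat\beta$ that are largest in absolute value.

Matrix uncertainty selectors enlarge the constraint until it covers the gradient bias in the supremum norm, and this costs a factor $\sqrt k$. We leave the penalty at its error-free level and let the curvature absorb the bias in the Euclidean norm. The relevant quantity is
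\[
b=\sup_{\|\beta-\beta^*\|_2\le1/4}\|G_w(\beta)-G(\beta)\|_2.
\]

\begin{lemma}\label{lem:bias}
Assume (B1) and (B3).

\noindent(i) If $\partial^2f\le M_2$, then $b\le2M_2\nu R\sigma$.

\noindent(ii) If also $\partial^2f(\cdot;y)$ is $M_3$-Lipschitz, then $b\le2(M_2R+M_3\nu R^2)\sigma^2$.

\noindent(iii) For any margin or residual loss, (B4) implies $b\le C(\Lambda+\nu)\{\omega(R\sigma)+R\sigma^2\}$ with $C$ absolute. For a regular loss and $R\sigma\le1$, this gives $b\le C(A,\Lambda,\nu)\,\omega(R\sigma)$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Assume (B1)--(B3), and suppose that
\[
\varepsilon:=\frac2\kappa\Big\{3\lambda\sqrt{\max(k,m)}+b\Big\}\le\frac14.
\]
With probability at least $1-(m/ep)^2$,
\[
\|\hat\beta-\beta^*\|_2\le\varepsilon,\qquad\|\hat\beta-\beta^*\|_1\le\frac{\kappa\varepsilon^2}{4\lambda},\qquad\|\hat\beta^{[k]}-\beta^*\|_q\le2(2k)^{1/q-1/2}\varepsilon\quad(1\le q\le2).
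\]
\end{theorem}

\begin{remark}
Lemma \ref{lem:bias}(i) covers every loss allowed in \eqref{old}, and replaces $\sigma\sqrt{k\log n}\,\|\beta^*\|_1$ by $\sigma R$. Parts (ii) and (iii) improve this to $\sigma^2R^2$ and $\omega(R\sigma)$. For example, take logistic loss with $R$ and $\kappa$ fixed and $k$ coefficients of equal size. The noise term in \eqref{old} has order $k\sigma\sqrt{\log n}$, and ours has order $\sigma^2$.
\end{remark}

Let $\mathcal T_{\tau_1}$ set to zero all entries of absolute value at most $\tau_1$. For any loss, $\mathcal T_\varepsilon(\hat\beta)$ has the correct signs on the event of Theorem \ref{thm:upper} if $\min_{j\in\supp}|\beta_j^*|>2\varepsilon$. For smooth losses, iterative hard thresholding \citep{bd} does better; see \citet{nd} for the error-free linear model. Let $S_w(\beta)=n^{-1}\sum_i\partial f(w_i^T\beta;y_i)w_i$. Take $m=1$ in \eqref{est} and define
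\[
\beta^{(0)}=\mathcal T_{\tau_1}(\hat\beta),\qquad\beta^{(t+1)}=\mathcal T_{\tau_1}\{\beta^{(t)}-\eta S_w(\beta^{(t)})\},\qquad\eta=1/(M_2\nu^2).
\]

\begin{theorem}\label{thm:sign}
({\bf Sign Consistency}) Assume (B1)--(B3), the conditions of Lemma \ref{lem:bias}(ii), and $p\ge n$. Suppose that $v^Tw$ has sub-Gaussian norm at most $2\nu$ for all unit vectors $v$. There are $c,C$, depending only on $(\kappa,\nu,R,M_2,M_3)$, with the following property. If
\[
k\delta_1^2+\sigma^2\le c,\qquad\tau_1\ge C(\delta_1+k\delta_1^2+\sigma^2),\qquad\min_{j\in\supp}|\beta_j^*|\ge C\tau_1,
\]
then, with probability at least $1-C/p$, $\sign\beta^{(t)}=\sign\beta^*$ for all $t\ge C\log(ek)$.
\end{theorem}

When $k^2\log p=O(n)$, the required signal has order $\sqrt{\log p/n}+\sigma^2$. Theorem 2.2.2 of \citet{mk} requires order $k(\sqrt{\log p/n}+\sigma\sqrt{\log n}\,\|\beta^*\|_1)/\tau_w$.

\subsection{Matching Lower Bounds}

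Let $\mathcal P$ be the set of laws of $(x,y,u)$ that satisfy (B1)--(B4) with $\nu=2$. Let $\mathcal P_G\subset\mathcal P$ consist of those in which $x$ and $u$ are centered Gaussian and $I\preceq\Sigma_x\preceq2I$.

\begin{theorem}\label{thm:minimax}
Let the loss be regular with constant $A$. There are $\kappa_0,\Lambda_0>0$, depending only on $A$, such that the following holds for $\kappa\le\kappa_0$ and $\Lambda\ge\Lambda_0$. Let $2\le k\le p/4$, $1\le q\le2$ and $r_n+R\sigma\le c$, and put
\[
\Psi_q=k^{1/q-1/2}\{r_n+\omega(R\sigma)\}.
\]
Then, with $m=k$ in \eqref{est},
\[
\sup_{P\in\mathcal P}P\big(\|\hat\beta^{[k]}-\beta^*\|_q>C\Psi_q\big)\le\frac1{100},\qquad\inf_{\check\beta}\sup_{P\in\mathcal P_G}P\big(\|\check\beta-\beta^*\|_q\ge c\Psi_q\big)\ge\frac17.
\]
The infimum is over all estimators based on $(w_i,y_i)_{i\le n}$. The constants $c,C$ depend only on $(A,\kappa,\Lambda)$ for a residual loss, and also on $R$ for a margin loss.
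\end{theorem}

The difficulty is easiest when $\sigma$ is small and $n$ is large. By this monotonicity and Lemma \ref{lem:mod}(ii), uniformly consistent estimation in $L_2$ is possible exactly when $r_n\to0$ and $R\sigma\to0$. The constants are uniform over the smoothing scale $\alpha$, so the theorem also describes the passage from smooth to kinked losses.

\begin{theorem}\label{thm:signlow}
In the setting of Theorem \ref{thm:minimax}, consider the laws in $\mathcal P_G$ with $\min_{j\in\supp}|\beta_j^*|\ge c(\delta_1+\sigma^2)$. Every estimator of $\sign\beta^*$ errs with probability at least $1/7$ under one of them.
\end{theorem}

\section{Computations}\label{sec:comp}

Problem \eqref{est} is one unconstrained convex program. For smooth losses it can be solved by proximal gradient descent. For the hinge and check losses, write $\beta=\beta^+-\beta^-$ and bound each loss term by a slack variable. This gives a linear program in $n+2p$ variables. Each thresholding step costs $O(np)$ operations.

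Apart from $m$, the only input to \eqref{est} is the second moment bound $\nu$ for the observed covariates. Neither $\sigma$ nor $R$ is needed. The choice $m=1$ also avoids $k$, and it is $L_2$ rate optimal when $k\le p^{1-a}$ for a fixed $a>0$. The numerical constants have not been optimized, and we report no experiments.

\section{Discussions}\label{sec:disc}

When the error law is unknown, its cost is set by the smoothness of the loss, and neither the dimension nor the sparsity amplifies it in $L_2$. Three limitations remain. For margin losses we do not determine the sharp dependence on a growing $R$. The sign threshold is shown to be optimal only for smooth losses, sub-Gaussian data and $k^2\log p=O(n)$. Finally, the rates are worst-case over (B4), which permits discontinuous conditional laws. Under smooth conditional densities, the bias of quantile regression can be of order $\sigma^2$ \citep{ch17}.

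\appendix
\section{Proofs}

We use the following published results.

\smallskip\noindent{\it (T1) Symmetrization and contraction} \citep[Lemma 6.3 and Theorem 4.12]{lt}. Let $(X_i,Y_i)$ be i.i.d., with empirical measure $P_n$. Let $g_h(X,Y)=\phi_Y(X^Th)$, where each $\phi_Y$ is $1$-Lipschitz and vanishes at $0$. For bounded $\mathcal K$, convex nondecreasing $\Phi\ge0$ and independent random signs $\epsilon_i$,
\[
\E\Phi\Big(\sup_{h\in\mathcal K}|(P_n-P)g_h|\Big)\le\E\Phi\Big(4\sup_{h\in\mathcal K}\Big|\frac1n\sum_i\epsilon_iX_i^Th\Big|\Big).
\]

\noindent{\it (T2) Bernstein's inequality} \citep[Section 2.8]{ver}. An average of $n$ i.i.d.\ variables of sub-exponential norm at most $a$ is within $Ca(\sqrt{t/n}+t/n)$ of its mean with probability at least $1-2e^{-t}$.

\noindent{\it (T3) Packing} \citep[Lemma 4.10]{mas}. If $N\ge4d$, there are $M$ vectors in $\{0,1\}^N$ with $d$ ones each and pairwise Hamming distances above $d/2$, where $\log M\ge0.2\,d\log(N/d)$.

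\noindent{\it (T4) Birg\'e's inequality} \citep[Corollary 2.18]{mas}. If $M\ge2$ laws have pairwise Kullback--Leibler divergences at most $(\log M)/2$, every test between them errs with probability at least $1/(2e+1)>1/7$ under one of them.

\subsection{Proof of Lemma \ref{lem:mod}}

(i) Put $D^U=\E\psi(\cdot+U)-\psi$. Then $D^U=\mu*k^U$, where $k^U(t)=P(t+U\ge0)-\ind\{t\ge0\}$. Hence $\|D^U\|_1\le2\E|U|$, and the Fourier transform is
\begin{equation}\label{ft}
\widehat{D^U}(\xi)=\hat\mu(\xi)\,\frac{\E e^{i\xi U}-1}{i\xi},\qquad\xi\ne0.
\end{equation}
With $\zeta=s^2\xi^2/2$, it follows that $\widehat{D^U}=\mathcal M\widehat{D_s}$, where
\[
\mathcal M(\xi)=\frac{1-\E e^{i\xi U}}{1-e^{-\zeta}}=(1-\E e^{i\xi U})+\frac{1-\E e^{i\xi U}}{\zeta}\cdot\frac{\zeta}{e^\zeta-1}.
\]
The first summand is the transform of a measure of total variation at most $2$. Since $\E U=0$, Taylor's formula gives
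\[
\frac{1-\E e^{i\xi U}}{\zeta}=\frac2{s^2}\,\E\Big\{U^2\int_0^1(1-r)e^{ir\xi U}dr\Big\},
\]
which is the transform of a positive measure of mass $\E U^2/s^2$. The factor $\zeta/(e^\zeta-1)$ is a fixed Schwartz function of $s\xi$. It is therefore the transform of a function whose $L_1$ norm $C_0$ does not depend on $s$. Thus $D^U$ is the convolution of $D_s$ with a measure of total variation at most $2+C_0\E U^2/s^2$. The claim follows because $\|\cdot\|_*$ is a translation invariant norm.

(ii) We have $\omega(s)\le\|D_s\|_1\le2s$. Let $s_0=4A(A+1)$. The function $\E\psi(\cdot+s_0Z)$ is $(1/s_0)$-Lipschitz, and $\psi(t)-\psi(-t)\ge1/A$ for $t\ge A$. So $D_{s_0}(-t)-D_{s_0}(t)\ge1/(2A)$ on $[A,A+1]$, and $\omega(s_0)\ge1/(4A)$. Now apply (i) with $U=s_0Z$.

(iii) The function $k^Z$ is the derivative of the integrable function $j(t)=\E(t+Z)_+-t_+\ge0$. We have $D_s=\mu*k^Z(\cdot/s)$. If $\alpha>0$, we also have $D_s=\mu'*\{s\,j(\cdot/s)\}$, where the derivative $\mu'$ is a measure of total variation $C/\alpha$. Use the first formula when $\alpha\le s$ and the second when $\alpha>s$. In both cases $|D_s|$ is at most $Cs^2/(s+\alpha)$ times the density of $t_0+\alpha V'+sV''$, where $(V',V'')$ has one of two fixed laws.

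Consequently $\|D_s\|_1\le Cs^2/(s+\alpha)$. Moreover, the integral of $|D_s|$ outside $I_N=\{t:|t-t_0|\le N(s+\alpha)\}$ is $o(1)\,s^2/(s+\alpha)$ as $N\to\infty$, uniformly in $(s,\alpha)$. On the other hand, \eqref{ft} at $\xi=c/(s+\alpha)$, with $c$ small, gives
\[
\|D_s\|_1\ge|\hat K(\alpha\xi)|\,\frac{1-e^{-s^2\xi^2/2}}{\xi}\ge\frac{c's^2}{s+\alpha}.
\]
So for a fixed integer $N$, the interval $I_N$ carries three quarters of $\|D_s\|_1$. Since $|I_N|\le6N$, we obtain $\omega(s)\asymp\|D_s\|_1\asymp s^2/(s+\alpha)$.

For logistic loss, \eqref{reg} follows from $\omega(s)\le Cs^2$. The same applies to the hinge family when $N(s+\alpha)>1$. Otherwise $I_N\subset[0,2]$, and $\int_0^2|D_s(t)+D_s(-t)|dt\ge\|D_s\|_1/2$. For the hinge family we also have $\psi(A)-\psi(1/A)\ge P(-1/4<V\le1/2)$. The remaining conditions hold for large $A$ because the laws of $\alpha V$, $\alpha\le2$, are tight.\qed

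\subsection{Proof of Lemma \ref{lem:growth}}

Let $d=x^Th$ and $t=x^T\beta^*$. Since $G(\beta^*)=0$, the excess risk is the mean of $f(t+d;y)-f(t;y)-\partial f(t;y)d$. This variable is non-negative, and it is at least $M_1\min(d^2,1)/2$ on the event in the lemma. Also $P(|d|<\sqrt{c_0}\|h\|_2/4)\le1/4$. The excess risk is therefore at least $(M_1/8)\min(c_0\|h\|_2^2/16,1)$.\qed

\subsection{Proof of Lemma \ref{lem:bias}}

By (B3), $\E xx^T\preceq\nu^2I$. Fix a unit vector $v$ and $\|\beta-\beta^*\|_2\le1/4$, and put $U=u^T\beta$. Then $\E(U^2\mid x,y)\le4R^2\sigma^2$. Let $\Delta=\partial f(x^T\beta+U;y)-\partial f(x^T\beta;y)$. Since $\E(u\mid x,y)=0$,
\[
v^T\{G_w(\beta)-G(\beta)\}=\E(\Delta\,v^Tw)=\E(\Delta\,v^Tx)+\E(\Delta\,v^Tu).
\]
Part (i) follows from $|\Delta|\le M_2|U|$ and the Cauchy--Schwarz inequality. For (ii), Taylor's formula gives $|\E(\Delta\mid x,y)|\le2M_3R^2\sigma^2$, and $|\E(\Delta\,v^Tu)|\le2M_2R\sigma^2$.

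For (iii), $\Delta=\varsigma\{\psi(z_\beta+\varsigma U)-\psi(z_\beta)\}$, with $\varsigma=y$ for a margin loss and $\varsigma=-1$ for a residual loss. By independence,
\[
|\E(\Delta\mid x,y)|\le|D^U(z_\beta)|+|D^{-U}(z_\beta)|.
\]
The measure $B\mapsto\E[|v^Tx|\ind\{z_\beta\in B\}]$ has density at most $\Lambda$ and mass at most $\nu$. For any $g$, the set $\{|g|>\|g\|_*\}$ has Lebesgue measure at most $1$. Splitting at this set gives $\E|g(z_\beta)v^Tx|\le(\Lambda+\nu)\|g\|_*$. Lemma \ref{lem:mod}(i), with $s=R\sigma$, now yields $|\E(\Delta\,v^Tx)|\le C(\Lambda+\nu)\omega(R\sigma)$.

Next, $z_\beta$ has density at most $\Lambda$, and $\int|\psi(t+a)-\psi(t)|dt\le2|a|$. Hence $\E(|\Delta|\mid u)\le4\Lambda|U|$ and $|\E(\Delta\,v^Tu)|\le8\Lambda R\sigma^2$. The last claim follows from Lemma \ref{lem:mod}(ii).\qed

\subsection{Proof of Theorem \ref{thm:upper}}

Write $\delta=\delta_m$, $l=\log(ep/m)=n\delta^2$ and $\varepsilon_1=\kappa\varepsilon^2/(4\lambda)$. Note that $\varepsilon_1\ge\sqrt m\,\varepsilon$. Let
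\[
\mathcal K=\{h:\|h\|_2\le\varepsilon,\ \|h\|_1\le\varepsilon_1\},\qquad g_h=f(w^T(\beta^*+h);y)-f(w^T\beta^*;y),
\]
and let $\tilde g_h$ be $g_h$ with $\tilde w$ in place of $w$.

{\it Step 1: measurement error.} We have $Q(\beta^*+h)-Q(\beta^*)=\int_0^1h^TG(\beta^*+rh)\,dr$, and likewise for $Q_w$. By (B2), for $h\in\mathcal K$,
\[
\E g_h\ge\kappa\|h\|_2^2-b\|h\|_2.
\]

{\it Step 2: clipping.} Let $\bar g_h=f(\tilde w^T\beta^*+w^Th;y)-f(\tilde w^T\beta^*;y)$. Then
\[
\E|\tilde g_h-\bar g_h|\le\sum_j|h_j|\,\E(|w_j|-T)_+\le\nu\delta\|h\|_1.
\]
Also $|\bar g_h-g_h|\le2|w^Th|$. This difference vanishes unless a coordinate in $\supp$ is clipped, an event of probability at most $k\nu^2/T^2=k\delta^2$. By Cauchy--Schwarz, $\E|\bar g_h-g_h|\le2\nu\delta\sqrt k\|h\|_2$.

{\it Step 3: sampling error.} Let $W=\sup_{\mathcal K}|(P_n-P)\tilde g_h|$ and $\zeta=n^{-1}\sum_i\epsilon_i\tilde w_i$. Since $\cosh a\le1+a^2$ for $|a|\le1$, we have $\E\exp(\pm n\zeta_j/T)\le e^l$. Hence
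\[
P\{|\zeta_j|>(4+r)\nu\delta\}\le2e^{-(3+r)l},\qquad r\ge0.
\]
Put $Y^2=\sum_j(|\zeta_j|-4\nu\delta)_+^2$. Integrating the tail bound and using $l\ge1$ gives
\[
\E Y^2\le4p\nu^2\delta^2e^{-3l}=(4/e)\,m\nu^2\delta^2e^{-2l}.
\]
On $\mathcal K$ we have $|\zeta^Th|\le4\nu\delta\varepsilon_1+\varepsilon Y$. Apply (T1) with $\Phi(t)=(t-16\nu\delta\varepsilon_1)_+^2$ to get
\[
\E\Phi(W)\le16\varepsilon^2\,\E Y^2\le25(\nu\delta\varepsilon_1)^2e^{-2l}.
\]
By Markov's inequality, $W\le21\nu\delta\varepsilon_1=\kappa\varepsilon^2/16$ with probability at least $1-e^{-2l}$.

{\it Step 4: localization.} Let $F(h)$ be the objective in \eqref{est} at $\beta^*+h$ minus its value at $\beta^*$. Sparsity gives $\|\beta^*+h\|_1-\|\beta^*\|_1\ge\|h\|_1-2\sqrt k\|h\|_2$. On the event of Step 3, for $h\in\mathcal K$,
\[
F(h)\ge\kappa\|h\|_2^2-\frac{\kappa\varepsilon}2\|h\|_2+\frac{3\lambda}4\|h\|_1-\frac{\kappa\varepsilon^2}{16}.
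\]
If $\|h\|_2=\varepsilon$, the right side is at least $7\kappa\varepsilon^2/16$. If $\|h\|_1=\varepsilon_1$, it is at least $(-1+3-1)\kappa\varepsilon^2/16$. So the convex function $F$ vanishes at $0$ and is positive on the boundary of $\mathcal K$. All its minimizers therefore lie in $\mathcal K$.

Finally, $\hat\beta^{[k]}$ is a closest $k$-sparse vector to $\hat\beta$, so $\|\hat\beta^{[k]}-\beta^*\|_2\le2\varepsilon$. This difference has at most $2k$ nonzero entries, and H\"older's inequality gives the $L_q$ bound.\qed

\subsection{Proof of Theorem \ref{thm:sign}}

Write $\delta=\delta_1$. Each probabilistic claim below fails with probability at most $C/p$. Let $H=\nabla^2Q(\beta^*)$, so that $2\kappa I\preceq H\preceq\eta^{-1}I$. Let $\xi=S_w(\beta^*)-G_w(\beta^*)$. Define $h^o$ to vanish off $\supp$ and to equal $-H_{\supp\supp}^{-1}\xi_\supp$ on $\supp$. Put $\beta^o=\beta^*+h^o$ and $g=\xi+Hh^o$, so that $g_\supp=0$.

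Each entry of $h^o$ and $g$ has the form $a^T\xi$, with $a$ deterministic and $\|a\|_2\le C$. By (T2) and a union bound, $\|h^o\|_\infty+\|g\|_\infty\le C\delta$. By Theorem \ref{thm:upper} and Lemma \ref{lem:bias}(ii), we can choose $\varepsilon=C'(\sqrt k\delta+\sigma^2)$, with $C'\ge1$, so that
\[
\max\{\|h^o\|_2,\ \|\hat\beta-\beta^*\|_2,\ b/\kappa\}\le\varepsilon/4.
\]
By decreasing $c$ in the theorem, we make $\varepsilon$ as small as needed.

{\it Step 1: linearization.} Let $r(h)=S_w(\beta^*+h)-\xi-Hh$. We claim that
\begin{equation}\label{lin}
\|r(h)_J\|_2\le\Delta:=b+C\varepsilon^2\le\kappa\varepsilon/2
\end{equation}
for all $|J|\le2k$ and all $2k$-sparse $h$ with $\|h\|_2\le2\varepsilon$. The vector $x=\E(w\mid x,y)$ is sub-Gaussian, so Taylor's formula gives
\[
\|\E r(h)\|_2=\|G_w(\beta^*+h)-Hh\|_2\le b+C\varepsilon^2.
\]
For a $2k$-sparse unit vector $v$, the variable $v^T\{r(h)-\E r(h)\}$ is the centered average of
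\[
\{\partial f(w_i^T(\beta^*+h);y_i)-\partial f(w_i^T\beta^*;y_i)\}\,v^Tw_i.
\]
These terms have sub-exponential norm at most $C\varepsilon$. Take a net of mesh $p^{-4}$ for the pairs $(h,v)$, with log-cardinality at most $Ck\log(ep)$. By (T2), the average is at most $C\varepsilon\sqrt k\delta\le C\varepsilon^2$ on the net. Markov's inequality gives $n^{-1}\sum_i\|w_i\|_2^2\le\nu^2p^2$. The discretization error is then at most $Cp^{-2}\le C/n\le C\varepsilon^2$. This proves \eqref{lin}.

{\it Step 2: thresholding.} Let $N=1/(\eta\kappa)\ge2$. Taking $C$ in the theorem large ensures that
\[
\min_{j\in\supp}|\beta_j^o|\ge N\tau_1,\qquad\eta\|g\|_\infty\le\tau_1/N,\qquad\tau_1\ge2\varepsilon/\sqrt k,\qquad\tau_1\ge4\Delta/\kappa,
\]
and that $\sign\beta^o=\sign\beta^*$. Let $z=\beta^o-\eta g+d$. If $j\in\supp$ is set to zero by $\mathcal T_{\tau_1}$, then $|d_j|\ge(1-1/N)|\beta_j^o|$. If $j\notin\supp$ survives, then $|d_j|\ge(1-1/N)|z_j|>\tau_1/2$. Thus, for every $j$,
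\begin{equation}\label{thr}
|\mathcal T_{\tau_1}(z)_j-\beta_j^o|\le|d_j|/(1-\eta\kappa).
\end{equation}
If $\|d_J\|_2\le\varepsilon$ for all $|J|\le2k$, then fewer than $k$ coordinates outside $\supp$ survive, because $k\tau_1^2/4\ge\varepsilon^2$. The same conclusions hold with $g$ replaced by $0$.

{\it Step 3: iteration.} Put $e_t=\|\beta^{(t)}-\beta^o\|_2$. We show by induction that $e_t\le\varepsilon$ and that $\beta^{(t)}$ has fewer than $k$ nonzero entries outside $\supp$. For $t=0$, use Step 2 with $g$ replaced by $0$ and $d=\hat\beta-\beta^o$, which has norm at most $\varepsilon/2$. For the inductive step, write
\[
\beta^{(t)}-\eta S_w(\beta^{(t)})=\beta^o-\eta g+d,\qquad d=(I-\eta H)(\beta^{(t)}-\beta^o)-\eta\,r(\beta^{(t)}-\beta^*).
\]
By \eqref{lin}, $\|d_J\|_2\le(1-2\eta\kappa)e_t+\eta\Delta\le\varepsilon$ for $|J|\le2k$. Step 2 gives the support claim, and \eqref{thr} gives
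\[
e_{t+1}\le(1-\eta\kappa)e_t+2\eta\Delta\le\varepsilon.
\]
Hence $e_t\le(1-\eta\kappa)^t\varepsilon+2\Delta/\kappa<\tau_1$ for $t\ge C\log(ek)$. Nonzero entries of $\beta^{(t)}$ exceed $\tau_1$ in absolute value, so none lies outside $\supp$. On $\supp$, the signs agree with those of $\beta^o$.\qed

\subsection{Proofs of Theorems \ref{thm:minimax} and \ref{thm:signlow}}

The upper bound follows from Theorem \ref{thm:upper}, Lemma \ref{lem:bias}(iii) and Lemma \ref{lem:mod}(ii), since $(k/ep)^2<1/100$. For the lower bounds with a margin loss we may take $R=2$, because the classes are nested and Lemma \ref{lem:mod}(i) applies. In the rest of the proof, constants depend only on $A$.

\begin{lemma}\label{lem:curv}
Let the loss be regular, $x\sim N(0,I)$ and $\|\theta\|_2=R/2$. Let $u$ be an independent centered Gaussian vector with covariance at most $\sigma^2I$, where $R\sigma\le1$. For a margin loss, suppose that $R=2$ and $P(y=1\mid x)\ge c$. For a residual loss, suppose that the conditional density of $e=y-x^T\theta$ given $x$ lies between $c\varphi$ and $C$. Then $Q_w-c'\|\cdot\|_2^2$ and $C'\|\cdot\|_2^2-Q_w$ are convex on the ball $\|\beta-\theta\|_2\le1/2$.
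\end{lemma}

\begin{proof}
The covariance of $w$ satisfies $I\preceq\Sigma_w\preceq(5/4)I$. For a margin loss, let
\[
\Gamma(\beta)=\E\ell(w^T\beta)=\gamma(\|\Sigma_w^{1/2}\beta\|_2),\qquad\gamma(r)=\E\ell(rZ).
\]
Since $P(y=1\mid w)\ge c$ and $w$ is symmetric, $Q_w-c\Gamma$ and $2\Gamma-Q_w$ are convex. Direct calculation gives
\[
\gamma'(r)=\int\varphi(t/r)\,\mu(dt),\qquad\gamma''(r)=r^{-3}\int t^2\varphi(t/r)\,\mu(dt).
\]
Both are bounded above and away from zero for $r\in[1/2,2]$, because $\mu((1/A,A])\ge1/A$. The Hessian of $\gamma(\|\cdot\|_2)$ has eigenvalues $\gamma''(r)$ and $\gamma'(r)/r$, which proves the claim.

For a residual loss, let $\pi(\cdot\mid x)$ be the density of $e$ and $\ell_x(d)=\E\{\ell(e+d)-\ell(e)\mid x\}$. Then $\ell_x'$ is Lipschitz, and almost everywhere
\[
c\varphi(A+|d|)\le\ell_x''(d)=\int\pi(t-d\mid x)\,\mu(dt)\le C.
\]
Up to a constant, $Q_w(\beta)=\E\ell_x(d_\beta)$, where $d_\beta=x^T\theta-w^T\beta$ has second moment at most $2$ on the ball. Along a unit direction $v$, the second derivative is $\E\{(v^Tw)^2\ell_x''(d_\beta)\}$ almost everywhere. This is bounded above. It is bounded away from zero because $P(|v^Tw|\ge1/2,\ |d_\beta|\le4)\ge1/3$.
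\end{proof}

Call a law \emph{admissible} if it satisfies the hypotheses of Lemma \ref{lem:curv}, $\theta$ is $k$-sparse and $G(\theta)=0$. Apply the lemma with $u=0$ and recall the conditions given after (B4). They show that an admissible law belongs to $\mathcal P_G$, with $\beta^*=\theta$, once $\kappa_0$ is small and $\Lambda_0$ is large.

{\it Step 1: base laws.} For a residual loss, let $y=x^T\theta+Z$ with $Z$ independent of $x$. Then $G(\theta)=0$ because $\E x=0$.

For a margin loss, let $P(y\mid x)=\{1+y\,g(x^T\theta)\}/2$, where $g(t)=a\max\{-1,\min(t/\epsilon_0,1)\}$. Since $g$ is odd, $yx$ has density $1+g(z^T\theta)$ with respect to $N(0,I)$. Hence $G(\theta)=J(g)\theta$, where $J(g)=\E[Z\psi(Z)\{1+g(Z)\}]$. We have $J(0)=\gamma'(1)>0$. Also $\psi\le0$, and $\psi\le-1/A$ on $(-\infty,1/A]$. So $J(\sign)=2\E\{Z_+\psi(Z)\}\le-3\epsilon_0$ for a small constant $\epsilon_0>0$. At $a=1-\epsilon_0$ we have $|J(g)-J(\sign)|\le2\epsilon_0$, so $J(g)<0$. By continuity, some $a\in(0,1-\epsilon_0)$ gives $J(g)=0$. Fix this $a$.

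In both cases the base law is admissible. With $u=0$, the divergence between the base laws at $\theta$ and $\theta'$ is at most $C\|\theta-\theta'\|_2^2$. For a margin loss this holds because $g$ is Lipschitz and $|g|\le1-\epsilon_0$.

{\it Step 2: the term $r_n$.} Apply (T3) with $N=p-1$ and $d=k-1$, so that $\log M\ge ck\log(ep/k)$. For $v$ in the packing, take $u=0$ and the base law at
\[
\theta_v=\Big(\sqrt{R^2/4-\rho^2},\ \rho v/\sqrt{k-1}\Big),\qquad\rho=cr_n.
\]
The $n$-sample divergences are at most $Cn\rho^2\le(\log M)/2$. The $L_q$ separations are at least $c\rho k^{1/q-1/2}$. Now (T4) gives the lower bound $ck^{1/q-1/2}r_n$. We may assume $\sigma>0$ from here on.

{\it Step 3: indistinguishable pairs.} Let $a_1,a_2$ be unit vectors with disjoint supports, each having $\lfloor k/2\rfloor$ equal nonzero entries. Put $X_j=a_j^Tx$ and $\theta=(R/2)a_1$. Consider an admissible law in which $y$ depends on $x$ only through $(X_1,X_2)$. Suppose that the law of $u$ is invariant under the reflection that fixes $\mathrm{span}(a_1,a_2)$ and negates its orthogonal complement.

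By Lemma \ref{lem:bias}(iii), $\|G_w(\theta)\|_2\le CR\sigma$, which is small. By Lemma \ref{lem:curv}, $Q_w$ has a unique minimizer $\beta^\circ$, and
\begin{equation}\label{gap}
c\|G_w(\theta)\|_2\le\|\beta^\circ-\theta\|_2\le1/4.
\end{equation}
Uniqueness and reflection invariance place $\beta^\circ$ in $\mathrm{span}(a_1,a_2)$. In particular it is $k$-sparse.

Now declare $w$ to be the true covariate, observed without error. The resulting law of $(w,y,0)$ has target $\beta^\circ$ and belongs to $\mathcal P_G$. Indeed, (B1) and (B3) are immediate, and (B2) follows from Lemma \ref{lem:curv} and \eqref{gap}. Condition (B4) holds because $y$ has a bounded density given $w$ in the residual case, and $\|\beta^\circ\|_2\ge3/4$ in the margin case.

The two laws generate identically distributed data. Under one of them, any estimator has $L_q$ error at least
\[
\|\beta^\circ-\theta\|_q/2\ge ck^{1/q-1/2}\|\beta^\circ-\theta\|_2
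\]
with probability at least $1/2$. It remains to find such a law with $\|\beta^\circ-\theta\|_2\ge c\omega(s)$, where $s=R\sigma/2$. This suffices because $\omega(2s)\le C\omega(s)$ by Lemma \ref{lem:mod}(i).

{\it Step 4: a gap of order $\sigma^2$.} Take the base law, and let $u$ be Gaussian with covariance $\sigma^2(a_1+a_2)(a_1+a_2)^T/2$. Put
\[
\bar\theta=\Sigma_w^{-1}a_1=a_1-\frac{\sigma^2}{2(1+\sigma^2)}(a_1+a_2).
\]
If $v^T\Sigma_w\bar\theta=0$, then $v^Tw$ is uncorrelated with both $\bar\theta^Tw$ and $X_1$. It is therefore independent of $(\bar\theta^Tw,y)$. By Jensen's inequality and uniqueness, $\beta^\circ$ is a multiple of $\bar\theta$; this is the proportionality argument of \citet{ld}. Since $\|\bar\theta\|_2\le1$, $\|\beta^\circ\|_2\ge3/4$ and $\sigma\le1/2$, we get $|a_2^T\beta^\circ|\ge\sigma^2/4$. In contrast, $a_2^T\theta=0$.

{\it Step 5: the modulus, residual case.} Choose $B$ with $|B|\le1$ and $\int_B|D_s|\ge\omega(s)/2$. Since $D_s$ is integrable, there are unit intervals $I_+\subset[A,\infty)$ and $I_-\subset(-\infty,-A]$ with $\int_{I_\pm}|D_s|\le\omega(s)/(16A)$. Let
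\[
\chi=\sign(D_s)\ind_B-c_+\ind_{I_+}-c_-\ind_{I_-},
\]
with $c_\pm$ determined by $\int\chi=\int\chi\psi=0$. The determinant of this linear system has absolute value $\int_{I_+}\psi-\int_{I_-}\psi\ge2/A$, so $|c_\pm|\le A$. Hence $\int\chi D_s\ge\omega(s)/4$.

Give $e=y-x^T\theta$ the conditional density
\[
\frac{\varphi+|\chi|+\sign(X_2)\chi}{1+\|\chi\|_1}.
\]
Then $\E\{\psi(e)\mid x\}$ is constant, so $G(\theta)=0$ and the law is admissible. Take $u\sim N(0,\sigma^2I)$. The variables $u^T\theta\sim N(0,s^2)$ and $u^Ta_2$ are independent. Using $\int\chi\psi=0$, we obtain
\[
-a_2^TG_w(\theta)=\E\{\psi(e-u^T\theta)X_2\}=\frac{\E|Z|}{1+\|\chi\|_1}\int\chi D_s\ge c\,\omega(s).
\]
Now apply \eqref{gap}.

{\it Step 6: the modulus, margin case.} Here $s=\sigma$ and $\theta=a_1$. Define the even function
\[
\chi(t)=\sign\{D_s(t)+D_s(-t)\}\ind\{|t|\le A\}-c_*\varphi(t),
\]
with $c_*$ determined by $\int\chi\psi=0$. Since $\int\varphi\psi\le-1/(2A)$, we have $|c_*|\le4A^2$, and $\chi/\varphi$ is bounded. Moving the convolution from $\psi$ onto $\varphi$ gives $|\int\varphi D_s|\le s^2\|\varphi''\|_1/2$. By \eqref{reg},
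\[
\int\chi D_s\ge\omega(s)/A-Cs^2.
\]
Let $P(y\mid x)=\{1+y\,\tilde g(x)\}/2$, where
\[
\tilde g(x)=g(X_1)+c_1\sign(X_2)\,\chi(X_1)/\varphi(X_1).
\]
Choose the constant $c_1>0$ so that $|\tilde g|\le1-\epsilon_0/2$. The function $\tilde g$ is odd, so $yx$ has density $1+\tilde g$ with respect to $N(0,I)$. The perturbation adds $c_1\E|Z|(\int\chi\psi)\,a_2=0$ to $G(\theta)$, so the law is admissible.

Take $u\sim N(0,\sigma^2I)$. Then $yu$ has the same law and is independent of $yx$. Therefore
\[
a_2^TG_w(\theta)=c_1\E|Z|\int\chi D_s.
\]
By \eqref{gap}, the gap is at least $c\{\omega(s)-Cs^2\}$. If $\omega(s)\ge2Cs^2$, this is at least $c\omega(s)/2$. Otherwise Step 4 gives a gap of at least $c\omega(s)$.

Taking the larger of the bounds from Steps 2 and 3 proves Theorem \ref{thm:minimax}.

For Theorem \ref{thm:signlow}, use the constructions with $k=2$. If $\delta_1\ge\sigma^2$, the laws in Step 2 have distinct supports, and their nonzero coefficients are at least $c\delta_1$. So (T4) applies. If $\delta_1<\sigma^2$, the two indistinguishable laws from Step 4 have supports of sizes one and two. Their nonzero coefficients are at least $\sigma^2/4$ in absolute value.\qed

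\end{document}
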